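# Personalized Federated Learning with a Compressed Broadcast: Tight Limits of Sign and Convex Regularization in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often passes shared information to a client through a regularizer. In pFed1BS (Cheng et al. 2025), this regularizer is convex and is selected by a broadcast of $m$ consensus bits. We determine how much accuracy this design can deliver in the hierarchical Gaussian mean model, with $K\ge2$ clients, dimension $n$, squared loss and local noise-to-signal ratio $\sigma\le1$. We measure the fraction of the gap between optimal local training and unlimited communication that a protocol closes.

For the pFed1BS objective with an unpadded Hadamard sketch, the best fraction over all server rules and hyperparameters is $\Theta(\sigma m/n)$. Over all convex regularizers and all $B$-bit broadcasts, with $B$ at least a constant times $\log(2/\sigma)$, it is

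$$\Theta\left(\min\left\{1,\ \frac Bn\left(\frac1K+\frac1{\Lambda}\right)\right\}\right),\qquad \Lambda=\ln\left(2+\frac{\min\{B,n\}}{n\sigma^2}\right).$$

Unrestricted decoding achieves $\Theta(\min\{1,B/n\})$, and we give the tight interpolation for weakly convex regularizers. The impossibility bound also covers multi-round local SGD on convex regularized objectives. The matching protocols use shared randomness and an unrestricted uplink, and need not be computationally efficient.

## Introduction

Personalized Federated Learning (PFL) gives each client its own model while letting it benefit from the data of others. A common design adds to the local loss a convex penalty that depends on a message from the server, as in pFedMe (Dinh et al. 2020) and Ditto (Li et al. 2021). The method pFed1BS (Cheng et al. 2025) makes this message very short. The server broadcasts the signs of $m$ random projections, and each client penalizes disagreement with those signs.

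The guarantee for pFed1BS bounds the gradients of the client objectives. It does not say how much better the resulting models are than models trained alone. A personalized client already has a good estimate of the shared parameter, so it can predict most of the broadcast signs. Coding with side information avoids this waste, but its decoders are typically periodic in the client's data, which a convex penalty cannot reproduce. This raises the question: *how much can a client learn from $B$ broadcast bits if they must act through a convex regularizer?*

We answer it up to absolute constants in the Gaussian model. Table 1 summarizes the answer.

| How the broadcast is used | Best fraction of the gap closed | Result |
|---|---|---|
| pFed1BS objective, any server rule | $\Theta(\sigma)$ | Theorem 3 |
| Any convex regularizer | $\Theta(1/\log(2/\sigma))$ | Theorem 2 |
| Curvature at least $-\omega\epsilon/2$, for $0\le\epsilon\le1$ | $\Theta\big(1/\log(2+1/(\sigma^2+\epsilon))\big)$ | Theorem 2 |
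| Any decoder | $\Theta(1)$ | Wyner–Ziv coding; Remark 1 |

*Table 1: The case $B=m\asymp n$, with $B$ and $K$ at least a constant times $\log(2/\sigma)$. The first row assumes an unpadded sketch. The factor $\omega$ is the share of the local noise that is due to sampling.*

### Main Contributions

All results concern the Gaussian model of Assumption 1.

- We prove a risk lower bound for every protocol whose client output is a nonexpansive, or nearly nonexpansive, function of the local data once the broadcast is fixed. The server and the uplink are arbitrary. This class includes the iterates of pFed1BS at its prescribed step sizes.

- We construct regularizers from random Voronoi tessellations. Together with linear penalties, they match the bound up to constants when $B$ is at least logarithmic in $1/\sigma$. In particular, convexity costs only a constant factor when $B\lesssim n\sigma^2$.

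- We find the leading constant when $B/n$ is fixed, $\sigma\to0$, and $B,K\gg\log(1/\sigma)$. The best convex protocol then spends about $\log_2(1/\sigma)$ bits on each of a few coordinates.

- We show that the pFed1BS objective with an unpadded sketch closes a $\Theta(\sigma m/n)$ fraction of the gap at best. In the regime of Table 1, changing the convex regularizer can improve this by a factor of order $1/(\sigma\log(2/\sigma))$, and by no more.

### Related Works

**Personalized Federated Learning.** Ozkara et al. (2022) study a hierarchical Gaussian model of the kind used here and give estimators with a quantized uplink. Chen et al. (2021) and Yu et al. (2024) give minimax guarantees for personalized training, and Hanzely et al. (2020) prove lower bounds on communication rounds. These results do not address a bit budget on the broadcast.

**Coding with Side Information.** Wyner and Ziv (1976) characterized lossy coding when the decoder holds correlated data. Periodic and modulo quantizers exploit such data in practice (Boufounos 2012; Davies et al. 2021; Mayekar et al. 2021). Our benchmark for unrestricted decoders follows this work and is not new. Our contribution is the rate when the decoder is constrained and the encoder is not.

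**Limits of Convex Regularization.** Oymak and Hassibi (2016) characterize the worst-case normalized risk of a given proximal denoiser. The closest lower bound is due to Celentano and Montanari (2022). They show that permutation-invariant convex penalties can fall short of the Bayes risk, asymptotically and for a fixed prior. Here the server selects among $2^B$ arbitrary penalties after seeing the data, and the bounds are non-asymptotic. We know of no earlier bound on the loss from convexity in this setting.

Our proof uses Minty's (1962) correspondence between monotone and nonexpansive maps, and Talagrand's (1996) transport inequality. The volume estimate in Lemma 4 is a version of the classical bound on the Wills functional of a ball (Vitale 1996).

## The Proposed Method

This section defines the learning problem and the classes of protocols. It then describes the regularizer that attains the optimal rate. We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. Entropies are in nats, and all protocol maps are Borel.

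### Optimization Framework

**Assumption 1 (Gaussian Clients).** There are $K\ge2$ clients and a shared parameter $\theta\sim N(0,I_n)$. Independently across clients, client $k$ has a target $\theta_k\sim N(\theta,\tau^2I_n)$ and observes $y_k\sim N(\theta_k,s^2I_n)$, where $s>0$. We assume $\sigma^2:=\tau^2+s^2\le1$ and put $\omega=s^2/\sigma^2$.

The local loss is $f_k(w)=\frac12\|w-y_k\|^2$. We write $\bar y$ for the mean of the $y_k$.

A *$B$-bit protocol*, for an integer $B\ge1$, has a shared seed $\Omega$ independent of the parameters and observations. The server broadcasts a message $v=v(y_1,\dots,y_K,\Omega)$ that takes at most $2^B$ values. Client $k$ outputs $\hat w_k=\psi_k(y_k;v,\Omega)$. In an interactive protocol, $v$ is the whole downlink transcript.

The risk is $\mathcal R=\frac1K\sum_k\mathbb E\|\hat w_k-\theta_k\|^2$. Let $\mathcal R_{\rm loc}$ and $\mathcal R_{\rm full}$ be the Bayes risks with no communication and with unlimited communication. The *collaboration gain* is

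$$\Gamma=\frac{\mathcal R_{\rm loc}-\mathcal R}{\mathcal R_{\rm loc}-\mathcal R_{\rm full}}\le1 .$$

An upper bound on $\Gamma$ is a lower bound on the risk. We consider three classes of protocols, where $\epsilon\in[0,1]$.

- **Regularized protocols $\mathcal P_\epsilon$.** The output minimizes $f_k(w)+g_k(w;v,\Omega)$, where $g_k+\frac{\omega\epsilon}4\|w\|^2$ is proper, closed and convex in $w$. Thus $\mathcal P_0$ allows all convex regularizers.

- **Nearly nonexpansive protocols $\mathcal N_\epsilon$.** For every fixed $k,v,\Omega$ and all $y,y'$,
$$\langle\psi_k(y)-\psi_k(y'),\,y-y'\rangle\le(1+\omega\epsilon)\|y-y'\|^2 .$$

- **Sign protocols $\mathcal S$.** The broadcast is any $v\in\{\pm1\}^m$, and the output minimizes the pFed1BS objective
$$f_k(w)+\lambda\big(h_\gamma(\Phi w)-\langle v,\Phi w\rangle\big)+\tfrac\mu2\|w\|^2. \tag{1}$$
Here $h_\gamma(z)=\gamma^{-1}\sum_i\ln\cosh(\gamma z_i)$ and $h_\infty=\|\cdot\|_1$. The parameters $\lambda,\mu\ge0$ and $\gamma\in(0,\infty]$ do not depend on the data. The sketch is determined by $\Omega$ and satisfies $\Phi\Phi^\top=\frac nmI_m$. This holds for the Hadamard sketch of pFed1BS when $n$ is a power of two.

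The objective in $\mathcal P_\epsilon$ is $(1-\omega\epsilon/2)$-strongly convex, so its minimizer is $(1+\omega\epsilon)$-Lipschitz in $y_k$. Hence $\mathcal S\subset\mathcal P_0$ and $\mathcal P_\epsilon\subset\mathcal N_\epsilon$.

Throughout, we use

$$\chi=\sigma^2+\epsilon,\qquad \Lambda=\ln\Big(2+\frac{\min\{B,n\}}{n\chi}\Big),\qquad \rho=1-\frac{\omega\sigma^2}{1+\sigma^2}\in[\tfrac12,1).$$

The locally optimal estimator is $\rho y_k$. It is ridge regression with $\mu_0=1/\rho-1$.

### Algorithm

Informally, a kink of the regularizer helps when it lies within distance about $\sigma$ of the shared parameter, because it then pulls the clients on both sides toward it. The kinks of (1) lie on $m$ fixed hyperplanes, and only a fraction of order $\sigma$ of them are that close. We instead let the server choose the kinks.

For a locally finite set $\Pi\subset\mathbb R^d$ and $r>0$, define

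$$V_\Pi(y)=-\frac1{2r}\min\{r,\operatorname{dist}(y,\Pi)\}^2 .$$

This function is 1-Lipschitz and has kinks on the Voronoi walls of $\Pi$. The function $V_\Pi+\|\cdot\|^2/(2r)$ is a supremum of convex functions, so it is convex.

Call $\Pi$ *good at $y$* if its two points nearest to $y$, written $y+a_1$ and $y+a_2$ with $\|a_1\|\le\|a_2\|$, satisfy

$$r/2\le\|a_2\|\le r,\qquad \|a_2\|-\|a_1\|\le\sigma/25,\qquad\langle a_1,a_2\rangle\le0 .$$

> **Algorithm 1: Personalization via Voronoi Walls**
>
> **Input:** $J$ disjoint blocks of $d\le2/\chi$ coordinates each. Set $r=200\sigma/\chi$, $\lambda_0=\omega\sigma/(100\rho)$ and $q=\lceil\log_2(80000/(d\chi))\rceil$.
>
> 1. For each block, the seed generates $2^q$ independent homogeneous Poisson processes in $\mathbb R^d$. Each has on average two points in a ball of radius $r$.
> 2. For block $j$, the server broadcasts the index of the first process that is good at $\bar y^{(j)}$, or the index 1 if there is none. Call this process $\Pi_j$.
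> 3. Client $k$ outputs the minimizer of
> $$f_k(w)+\frac{\mu_0}2\|w\|^2+\rho\lambda_0\sum_{j=1}^JV_{\Pi_j}\big(w^{(j)}/\rho\big).$$

The broadcast has $Jq$ bits. When $\epsilon=0$, the curvature of the ridge term makes the whole regularizer convex.

## Theoretical Analysis

### Assumptions and Preliminaries

Assumption 1 is in force throughout. All proofs are in the Appendix. Put

$$Z_k=\frac{y_k-\theta}\sigma,\qquad U_k=\frac{y_k-\hat w_k}{\omega\sigma},\qquad D_k=\frac{\rho y_k-\hat w_k}{\omega\sigma},$$

$$\kappa=\frac1{1+\sigma^2}-\frac1{K+\sigma^2}\in[\tfrac16,1),\qquad e_k=\frac{y_k-\bar y}{\sigma(1+\sigma^2)}-\sigma\kappa\bar y .$$

A protocol with infinite risk satisfies all our upper bounds on $\Gamma$, so we assume that the risk is finite.

**Lemma 1 (Gain Identities).** *The vector $e_k$ has law $N(0,\kappa I_n)$ and is independent of $(y_k,\Omega)$. Every $B$-bit protocol satisfies*

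$$n\kappa\Gamma=\frac1K\sum_k\mathbb E\big[2\langle Z_k,U_k\rangle-\|U_k\|^2\big]-\frac{n\sigma^2}{1+\sigma^2}, \tag{2}$$

$$n\kappa\Gamma=\frac1K\sum_k\mathbb E\big[2\langle e_k,D_k\rangle-\|D_k\|^2\big], \tag{3}$$

*and $\Gamma\le1-4^{-B/n}$.*

The summands in (2) and (3) agree coordinate by coordinate once the constant in (2) is divided among the coordinates.

**Lemma 2 (Local SGD Is Nonexpansive).** *Let $y_k$ be the mean of $N$ samples $\xi$ from $N(\theta_k,Ns^2I_n)$, each with loss $\frac12\|w-\xi\|^2$. Run pFed1BS for $T$ rounds with any sketch, any number of local steps, finite $\gamma$, and step size $\eta\le1/(1+\mu+\lambda\gamma\|\Phi\|^2)$. Suppose that the sketch, initialization, mini-batch indices and client sampling are independent of the data, and that ties are broken to $\pm1$. Then the protocol lies in $\mathcal N_0$, with $B=mT$.*

Call a map $u:\mathbb R^n\to\mathbb R^n$ *$\epsilon$-hypomonotone* if $\langle u(x)-u(x'),x-x'\rangle\ge-\epsilon\|x-x'\|^2$ for all $x,x'$.

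**Lemma 3 (Truncation).** *Let $\epsilon,a>0$ and let $u$ be $\epsilon$-hypomonotone. There is a Borel $\epsilon$-hypomonotone map $u^a$ with $\|u^a\|\le a$ such that*

$$\langle u^a(x')-u(x),\,x'-x\rangle\ge-\epsilon\|x'-x\|^2$$

*for all $x'$ and all $x$ with $\|u(x)\|\le a$.*

The next lemma is the core of the lower bound. It shows that a bounded, nearly monotone map is strongly correlated with the local noise only at rare locations.

**Lemma 4 (Rarity of Large Divergence).** *Let $u$ be Borel and $\epsilon$-hypomonotone, with $\|u\|\le a$ for some $a>0$. Put $W(x)=\mathbb E\langle Z,u(x+2Z)\rangle$, where $Z\sim N(0,I_n)$. If $X\sim N(0,\sigma^{-2}I_n)$, $t>0$ and $t\epsilon\le1/8$, then*

$$\mathbb E\,(1+t)^{2W(X)-a^2}\le\exp\big(4ta\sigma\sqrt n+8t\epsilon n\big).$$

**Lemma 5 (Gain from One Block).** *Algorithm 1 lies in $\mathcal P_\epsilon$. Each of its blocks contributes at least $10^{-4}$ to the right side of (3), and the remaining coordinates contribute zero.*

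### Main Results

**Theorem 1 (Lower Bound).** *Let $\epsilon\in[0,1]$ and $\delta\in(0,\frac12]$, and put*

$$\ell=\ln\Big(1+\tfrac18\sqrt{\min\{B,n\}/(n\chi)}\Big).$$

*Every $B$-bit protocol in $\mathcal N_\epsilon$ satisfies*

$$n\kappa\Gamma\le\frac{B\ln2}{(1-\delta)\ell}+\frac C{\delta^3}\Big(\frac B{\ell^2}+\frac BK+1\Big).$$

**Theorem 2 (Optimal Gain).** *Let $\epsilon\in[0,1]$ and $B\ge30\Lambda$, and put*

$$\Gamma^\star=\min\Big\{1,\ \frac Bn\Big(\frac1K+\frac1\Lambda\Big)\Big\}.$$

*Then, over $B$-bit protocols,*

$$c\,\Gamma^\star\le\sup_{\mathcal P_\epsilon}\Gamma\le\sup_{\mathcal N_\epsilon}\Gamma\le C\,\Gamma^\star .$$

The condition on $B$ holds whenever $B\ge30\ln(2+\sigma^{-2})$.

**Corollary 1 (Leading Constant).** *Put $L_\sigma=\log_2(1/\sigma)$. Suppose that $\sigma\to0$, $K/L_\sigma\to\infty$, $B/L_\sigma\to\infty$ and $\ln(n/\min\{B,n\})=o(L_\sigma)$. Then both $\sup_{\mathcal P_0}\Gamma$ and $\sup_{\mathcal N_0}\Gamma$ equal*

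$$(1+o(1))\min\Big\{1,\frac B{nL_\sigma}\Big\}.$$

**Theorem 3 (Sign Regularizer).** *For $1\le m\le n$,*

$$c\,\frac{\sigma m}n\le\sup_{\mathcal S}\Gamma\le48\,\frac{\sigma m}n .$$

*The upper bound also holds for the iterates of pFed1BS after any number of rounds, under the following conditions: the sketch is as in $\mathcal S$, the step size is as in Lemma 2, $w^0=0$ and $v^0=0$, gradients are exact, and an odd number of equally weighted clients all participate.*

**Remark 1.** At $\epsilon=1$ we have $\Lambda\le\ln3$, so $\Gamma^\star\asymp\min\{1,B/n\}$. By Lemma 1, no decoder has a larger order. The same order is reached whenever $\sigma^2+\epsilon\gtrsim\min\{1,B/n\}$. Thus negative curvature of order $\omega\min\{1,B/n\}$ in the regularizer removes the loss, while the total client objective stays strongly convex.

**Remark 2.** The term $1/K$ comes from addressing clients individually. The term $1/\Lambda$ is the value of a bit that serves all clients at once. When $\epsilon=0$ and $n\sigma^2\ll B\ll n$, the price $\Lambda$ can be much smaller than the $\log(1/\sigma)$ bits needed to describe one coordinate accurately.

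**Remark 3.** These results do not contradict the stationarity theorem of Cheng et al. (2025), and they do not use it. They limit the statistical accuracy of the models, even when (1) is minimized exactly.

## Conclusion

In the Gaussian model, we determined the value of a broadcast that acts through a regularizer. At a fixed compression ratio with many clients, the pFed1BS objective with an unpadded sketch closes a fraction of order $\sigma$ of the gap to full collaboration. The best convex regularizer closes a fraction of order $1/\log(2/\sigma)$, and a constant fraction requires non-convexity as $\sigma\to0$.

We have not shown that the optimal rate can be attained with a one-bit uplink or in polynomial time. We identify the leading constant only in the regime of Corollary 1. The results make no claim about neural network losses.

## Appendix

Part A proves the supporting lemmas. Part B proves the main results.

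### A. Supporting Lemmas and Proofs

**Proof of Lemma 1.** By Gaussian conditioning, $\theta_k-(y_k-\omega\sigma Z_k)$ has law $N(0,\omega\tau^2I_n)$ and is independent of $(\theta,y_1,\dots,y_K,\Omega)$. Therefore

$$\mathbb E\|\hat w_k-\theta_k\|^2=n\omega\tau^2+\omega^2\sigma^2\,\mathbb E\|Z_k-U_k\|^2 .$$

The two relevant conditional means are

$$\mathbb E[Z_k\mid y_k]=\frac{\sigma y_k}{1+\sigma^2},\qquad \hat Z_k:=\mathbb E[Z_k\mid y_1,\dots,y_K]=\frac{y_k-\bar y}\sigma+\frac{\sigma\bar y}{K+\sigma^2}.$$

Their mean squared errors are $n/(1+\sigma^2)$ and $n/(K+\sigma^2)$. Hence

$$n\kappa\Gamma=\frac n{1+\sigma^2}-\frac1K\sum_k\mathbb E\|Z_k-U_k\|^2,$$

which gives (2).

Direct substitution shows that $e_k=\hat Z_k-\mathbb E[Z_k\mid y_k]$ and $D_k=U_k-\mathbb E[Z_k\mid y_k]$. This gives the law of $e_k$ and its independence from $(y_k,\Omega)$. It also gives

$$\mathbb E\|Z_k-U_k\|^2=\frac n{K+\sigma^2}+\mathbb E\|e_k-D_k\|^2,$$

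and (3) follows.

Finally, $I(e_k;D_k)\le I(e_k;v\mid y_k,\Omega)\le B\ln2$. The Gaussian rate-distortion bound gives $\mathbb E\|e_k-D_k\|^2\ge n\kappa\,4^{-B/n}$, so $\Gamma\le1-4^{-B/n}$. ∎

**Proof of Lemma 2.** The residuals $\xi-y_k$ are independent of all parameters and sample means. Include them in $\Omega$, together with the randomness of the algorithm.

Fix $\Omega$ and the broadcast sequence. A local step has the form

$$w\mapsto w-\eta\big(w+\nabla g(w)\big)+\eta y_k+\eta\zeta .$$

Here $g$ is the current regularizer, and $\zeta$ is a mini-batch mean of residuals, which is determined by $\Omega$. Since $0\preceq\nabla^2g\preceq(\mu+\lambda\gamma\|\Phi\|^2)I$, the map $w\mapsto w-\eta(w+\nabla g(w))$ is $(1-\eta)$-Lipschitz. If the current iterate is 1-Lipschitz in $y_k$, then so is the next, because $(1-\eta)+\eta=1$. The initial iterate does not depend on $y_k$. ∎

**Proof of Lemma 3.** For two pairs $(x,p)$ and $(x',p')$, expanding the square shows that

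$$\langle p-p',x-x'\rangle\ge-\epsilon\|x-x'\|^2\iff\|p-p'\|\le\|(2\epsilon x+p)-(2\epsilon x'+p')\|. \tag{4}$$

So $2\epsilon x+u(x)\mapsto u(x)$ is a well-defined 1-Lipschitz map on a subset of $\mathbb R^n$. By Kirszbraun's theorem it extends to a 1-Lipschitz map on $\mathbb R^n$. Compose the extension with the projection onto the closed ball of radius $a$, and call the result $F$.

Let $\mathcal G=\{(x,p):p=F(2\epsilon x+p)\}$. This set is closed, and it contains $(x,u(x))$ whenever $\|u(x)\|\le a$. Any two of its elements satisfy (4). By Brouwer's theorem, the section of $\mathcal G$ over each $x$ is a nonempty compact subset of the ball. Let $u^a(x)$ be the lexicographically smallest point of this section. This selection is Borel and has the required properties. ∎

**Proof of Lemma 4.** Put $\bar u(x)=\mathbb E\,u(x+2Z)$ and $A(x)=\mathbb E[u(x+2Z)Z^\top]$. The map $\bar u$ is smooth, $\epsilon$-hypomonotone and bounded by $a$, and $\nabla\bar u=A/2$. We have $\operatorname{tr}A=W$. Bessel's inequality, applied to each coordinate of $u$, gives $\|A\|_F\le a$. Thus the eigenvalues $\nu_i$ of the symmetric part of $A$ satisfy

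$$\nu_i\ge-2\epsilon,\qquad\sum_i\nu_i=W,\qquad\sum_i\nu_i^2\le a^2 .$$

Consider the map $\mathcal T(x)=x+4t\bar u(x)$. Since $4t\epsilon\le\frac12$, it is strongly monotone and hence injective. We bound its Jacobian from below at every point and from above on average.

**(1) Lower bound on the Jacobian.** Adding a skew-symmetric matrix to a positive definite matrix does not decrease the determinant. Hence $\det\nabla\mathcal T\ge\prod_i(1+2t\nu_i)$. We claim that for all $\nu\ge-2\epsilon$,

$$\ln(1+2t\nu)\ge(2\nu-\nu^2)\ln(1+t)-8t\epsilon .$$

For $\nu\in[0,2]$, put $z=2\nu-\nu^2\in[0,1]$. Concavity gives $\ln(1+2t\nu)\ge\ln(1+tz)\ge z\ln(1+t)$. For the other values of $\nu$, we have $2\nu-\nu^2<0$ and $\ln(1+2t\nu)\ge\ln(1-4t\epsilon)\ge-8t\epsilon$. This proves the claim. Summing over $i$ gives

$$\det\nabla\mathcal T(x)\ge(1+t)^{2W(x)-a^2}e^{-8t\epsilon n}. \tag{5}$$

**(2) Upper bound on the average Jacobian.** Since $\|\mathcal T(x)-x\|\le4ta$, for every $b>0$ we have

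$$\|x\|^2\ge\frac{\|\mathcal T(x)\|^2}{1+b}-\frac{(4ta)^2}b .$$

Insert this in the density of $X$ and change variables through the injective map $\mathcal T$. We obtain

$$\mathbb E\det\nabla\mathcal T(X)\le(1+b)^{n/2}e^{(4ta\sigma)^2/(2b)}\le\exp\Big(\frac{nb}2+\frac{(4ta\sigma)^2}{2b}\Big).$$

With $b=4ta\sigma/\sqrt n$, the right side equals $e^{4ta\sigma\sqrt n}$. Combining this with (5) proves the lemma. ∎

**Proof of Lemma 5.** The regularizer has curvature at least $\mu_0-\lambda_0/(\rho r)$. We have $\mu_0\ge1-\rho\ge\omega\sigma^2/2$ and $\lambda_0/(\rho r)\le\omega\chi/5000$. The curvature is therefore at least $-\omega\epsilon/2$, so the protocol lies in $\mathcal P_\epsilon$. Outside the blocks, $\hat w_k=\rho y_k$ and $D_k=0$.

Fix a block and a client, and restrict all vectors to the block. Put

$$b=\frac{d\sigma}r=\frac{d\chi}{200}\le\frac1{100},\qquad\Delta=y_k-\bar y .$$

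The vector $\Delta$ has law $N(0,\sigma^2(1-1/K)I_d)$. It is independent of $\bar y$ and of the Poisson processes. In particular, $\mathbb E\|\Delta\|^2\le b\sigma r$.

**(1) A good process is usually available.** Consider one process. A ball of radius $r$ has mean count 2, and a ball of radius $r/2$ has mean count at most 1. Hence

$$\Pr(r/2\le\|a_2\|\le r)\ge(1-3e^{-2})-(1-2e^{-1})>0.3 .$$

Given $a_2$, the point $a_1$ is uniform in the ball of radius $\|a_2\|$. When $r/2\le\|a_2\|\le r$, the condition $\|a_2\|-\|a_1\|\le\sigma/25$ therefore has probability at least $1-e^{-b/25}\ge b/50$. The condition $\langle a_1,a_2\rangle\le0$ holds independently with probability $1/2$.

So each process is good with probability at least $0.003b$. Since $2^q\ge400/b$, the selected process is good with probability at least $1-e^{-1.2}>0.6$.

**(2) The noise increases $V$.** Let $V=V_{\Pi_j}$ for the selected process. Jensen's inequality for the convex function $V+\|\cdot\|^2/(2r)$ always gives

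$$\mathbb E_\Delta V(\bar y+\Delta)-V(\bar y)\ge-b\sigma/2 .$$

If the process is good, then $V(\bar y)=-\|a_1\|^2/(2r)$ and $V(\bar y+\Delta)\ge-\min_i\|a_i-\Delta\|^2/(2r)$. Thus

$$V(\bar y+\Delta)-V(\bar y)\ge\frac1r\max_{i=1,2}\langle a_i,\Delta\rangle-\frac\sigma{25}-\frac{\|\Delta\|^2}{2r}.$$

Goodness also gives $\|a_1-a_2\|\ge r/2$, so

$$\mathbb E_\Delta\max_i\langle a_i,\Delta\rangle=\tfrac12\,\mathbb E_\Delta|\langle a_1-a_2,\Delta\rangle|\ge\frac{\sigma r}{4\sqrt\pi}>0.14\,\sigma r .$$

Combining the two cases,

$$\mathbb E[V(y_k)-V(\bar y)]\ge0.06\sigma-b\sigma/2. \tag{6}$$

**(3) The client's correction follows the noise.** Write $\hat w_k=\rho w'$. Then $w'$ minimizes $\frac12\|w-y_k\|^2+\lambda_0V(w)$. Put $p=(y_k-w')/\lambda_0$, so that $D_k=p/100$. Optimality, the Lipschitz bound and weak convexity give $\|p\|\le1$ and

$$V(\bar y)\ge V(w')+\langle p,\bar y-w'\rangle-\frac{\|\bar y-w'\|^2}{2r}.$$

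Since $\|y_k-w'\|\le\lambda_0$, it follows that

$$\langle p,\Delta\rangle\ge\langle p,w'-\bar y\rangle\ge V(y_k)-V(\bar y)-\lambda_0-\frac{\|\Delta\|^2+\lambda_0^2}r .$$

Now use (6), together with $\lambda_0\le0.02\sigma$ and $r\ge100\sigma$:

$$\mathbb E\langle p,\Delta\rangle\ge(0.06-0.015-0.02-0.001)\,\sigma\ge0.02\sigma .$$

The vector $p$ depends only on $\Delta$ and on the processes translated by $-\bar y$. By stationarity, these are jointly independent of $\bar y$. Hence $\mathbb E\langle p,\bar y\rangle=0$, and

$$\mathbb E\langle e_k,p\rangle=\frac{\mathbb E\langle\Delta,p\rangle}{\sigma(1+\sigma^2)}\ge0.01 .$$

The block therefore contributes at least $2\cdot10^{-4}-10^{-4}=10^{-4}$ to (3). ∎

### B. Proofs of the Main Results

**Proof of Theorem 1.** We may assume $\epsilon>0$, since $\mathcal N_0\subset\mathcal N_\epsilon$ and the bound is continuous in $\epsilon$. We condition on $\Omega$ and prove a bound that does not depend on it. Put

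$$X=\theta/\sigma,\qquad t=\tfrac18\sqrt{\min\{B,n\}/(n\chi)},\qquad I_k=I(Z_k;v\mid X).$$

Then $\ell=\ln(1+t)$ and $t\epsilon\le1/8$. The $Z_k$ are independent given $X$, so

$$\sum_kI_k\le I(Z_1,\dots,Z_K;v\mid X)\le B\ln2. \tag{7}$$

Fix $k$ and write $Z=Z_k$ and $U=U_k$. We have $U=u_v(X+Z)$, where

$$u_v(x)=\frac{\sigma x-\psi_k(\sigma x;v)}{\omega\sigma}.$$

By the definition of $\mathcal N_\epsilon$, each $u_v$ is $\epsilon$-hypomonotone. Define

$$a=\lfloor\|U\|\rfloor+1,\qquad\alpha=(\mathbb Ea^2)^{1/2},\qquad\Xi=(v,a).$$

Comparing the law of $a$ with the distribution $2^{-j}$ on the positive integers gives $H(a)\le\mathbb Ea\le\alpha$. Also $\mathbb E\|U\|^2\ge\alpha^2-2\alpha$.

For each value of $\Xi$, let $u_\Xi=(u_v)^a$ be the map from Lemma 3. Let $W_\Xi$ be the corresponding function from Lemma 4.

**(1) Removing the dependence between the message and the noise.** Talagrand's inequality states that any law $Q$ on $\mathbb R^n$ can be coupled to $N(0,I_n)$ with mean squared distance at most $2\,\mathrm{KL}(Q\,\|\,N(0,I_n))$. Apply it to the conditional law of $Z$ given $(X,\Xi)$. The couplings can be chosen measurably (Villani 2009, Corollary 5.22).

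Since $Z$ is standard normal and independent of $X$, we obtain $Z'\sim N(0,I_n)$, independent of $(X,\Xi)$, with

$$\mathbb E\|Z-Z'\|^2\le2I(Z;\Xi\mid X)\le2(I_k+\alpha).$$

Put $U'=u_\Xi(X+2Z')$. Since $\|U\|\le a$, Lemma 3 applies at the points $X+Z$ and $X+2Z'$. It gives $\langle U'-U,2Z'-Z\rangle\ge-\epsilon\|2Z'-Z\|^2$. Therefore

$$\begin{aligned}\langle U,Z\rangle&=\langle U,2Z'-Z\rangle+2\langle U,Z-Z'\rangle\\&\le\langle U',Z'\rangle+3a\|Z-Z'\|+\epsilon\|2Z'-Z\|^2 .\end{aligned}$$

We have $\mathbb E\langle U',Z'\rangle=\mathbb EW_\Xi(X)$ and $\mathbb E\|2Z'-Z\|^2\le9n$. By Cauchy–Schwarz,

$$2\,\mathbb E\langle U,Z\rangle\le2\,\mathbb EW_\Xi(X)+9\alpha\sqrt{I_k}+9\alpha^{3/2}+18\epsilon n. \tag{8}$$

**(2) Bounding the effect of the server's choice.** For any function $\phi$ and any event $E$ of positive probability, Jensen's inequality gives

$$\mathbb E[\phi(X)\mid E]\le\ln\mathbb Ee^{\phi(X)}+\ln\frac1{\Pr(E)}.$$

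Let $\beta=1-\delta$. For each value of $\Xi$, take $E$ to be the event that this value occurs, and take $\phi=\ell(2\beta W_\Xi-\beta^2a^2)$. The map $\beta u_\Xi$ is $\beta\epsilon$-hypomonotone and bounded by $\beta a$, so Lemma 4 bounds $\mathbb Ee^{\phi(X)}$. Averaging over $\Xi$ gives

$$\ell\big(2\beta\,\mathbb EW_\Xi(X)-\beta^2\alpha^2\big)\le H(\Xi)+4t\beta\alpha\sigma\sqrt n+8t\beta\epsilon n .$$

Since $H(\Xi)\le B\ln2+\alpha$, this yields

$$2\,\mathbb EW_\Xi(X)\le(1-\delta)\alpha^2+\frac{B\ln2+\alpha}{(1-\delta)\ell}+\frac{4t\alpha\sigma\sqrt n+8t\epsilon n}\ell. \tag{9}$$

**(3) Combining the bounds.** The choice of $t$ gives $t^2n\chi\le B/64$, and $t\ge\ell$. Hence

$$4t\sigma\sqrt n\le\frac{\sqrt B}2,\qquad\frac{8t\epsilon n}\ell+18\epsilon n\le\frac B{\ell^2}.$$

From (8), (9) and $\mathbb E\|U\|^2\ge\alpha^2-2\alpha$, we obtain

$$\mathbb E\big[2\langle Z,U\rangle-\|U\|^2\big]\le\frac{B\ln2}{(1-\delta)\ell}+\frac B{\ell^2}-\delta\alpha^2+\alpha z+9\alpha^{3/2},$$

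where $z=2+9\sqrt{I_k}+3\sqrt B/\ell$. For all $\alpha\ge0$,

$$\alpha z-\frac\delta2\alpha^2\le\frac{z^2}{2\delta},\qquad9\alpha^{3/2}-\frac\delta2\alpha^2\le\frac C{\delta^3}.$$

Averaging over $k$ and using (7) and (2) completes the proof. ∎

**Proof of Theorem 2.**

**(1) Upper bound on the gain.** Put $z=\min\{B,n\}/(n\chi)$. If $z\le1$, then $\Lambda\le\ln3$, and Lemma 1 gives $\Gamma\le2B/(n\Lambda)$. If $z>1$, then $\ell\ge\ln(9/8)$ and $\ell\ge c\Lambda$. Theorem 1 with $\delta=1/2$ then gives $n\Gamma\le C(B/\Lambda+B/K+1)$. The last term is absorbed because $B\ge30\Lambda$. In both cases we also have $\Gamma\le1$.

**(2) Attaining the term $1/K$.** Fix $\min\{B,nK\}$ pairs $(k,i)$ of a client and a coordinate. For each pair, broadcast $\operatorname{sign}(e_{k,i})$ and set $D_{k,i}=\sqrt{2\kappa/\pi}\,\operatorname{sign}(e_{k,i})$. Set the other entries of $D_k$ to zero. This output comes from the convex regularizer

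$$\frac{\mu_0}2\|w\|^2+\frac{\omega\sigma}\rho\langle D_k,w\rangle .$$

By (3), $\Gamma=\frac2\pi\min\{1,B/(nK)\}$.

**(3) Attaining the term $1/\Lambda$.** Run Algorithm 1 with

$$J=\min\{n,\lfloor B/(30\Lambda)\rfloor\}\ge1,\qquad d=\min\{\lfloor2/\chi\rfloor,\lfloor n/J\rfloor\}\ge1 .$$

Since $J\le\min\{B,n\}$,

$$\frac1{d\chi}\le\max\Big\{1,\frac{2J}{n\chi}\Big\}\le2e^\Lambda .$$

Using $\Lambda\ge\ln2$, we get $q\le19+\Lambda/\ln2\le30\Lambda$, so $Jq\le B$. Lemma 5 gives

$$\Gamma\ge10^{-4}J/n\ge c\min\{1,B/(n\Lambda)\}.$$

The better of the protocols in (2) and (3) has gain at least $c\,\Gamma^\star$. ∎

**Proof of Corollary 1.** The hypotheses give $\kappa\to1$ and $\ell=(1+o(1))\ln(1/\sigma)$. For fixed $\delta$, the second term in Theorem 1 is $o(B/L_\sigma)$. Letting $\delta\to0$ and using $\Gamma\le1$ proves the upper bound.

For the other direction, round $\mathbb E[\theta_i\mid y_1,\dots,y_K]$ to the nearest point $\tilde\theta_i$ of a uniform grid on $[-L_\sigma,L_\sigma]$ with spacing at most $\sigma/L_\sigma$. This takes $q'=(1+o(1))L_\sigma$ bits. The rounded variable is centered Gaussian with variance at most 1, so the mean squared rounding error is $o(\sigma^2)$.

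Broadcast $\tilde\theta_i$ for $\min\{n,\lfloor B/q'\rfloor\}$ coordinates. On these coordinates, use the penalty $\frac\omega{2(1-\omega)}(w_i-\tilde\theta_i)^2$, read as the constraint $w_i=\tilde\theta_i$ when $\omega=1$. On the others, use the ridge penalty with $\mu_0$.

On a broadcast coordinate, $U_{k,i}=(y_{k,i}-\tilde\theta_i)/\sigma$. Therefore $\mathbb E(e_{k,i}-D_{k,i})^2=o(1)$, and the coordinate contributes $\kappa-o(1)$ to (3). ∎

**Proof of Theorem 3.** Condition on $\Omega$ and rotate coordinates so that $(\Phi w)_i=\sqrt{n/m}\,w_i$ for $i\le m$. The data distribution is unchanged, and (1) separates over coordinates.

For $i>m$, the entry $D_{k,i}$ depends only on $y_{k,i}$, so its contribution to (3) is at most zero. For $i\le m$, the output is a 1-Lipschitz function of $y_{k,i}$ that is selected by $v_i$ and is the same for all clients. Dropping the index $i$, we can write $U_k=u_v(y_k)$ for two nondecreasing functions $u_+$ and $u_-$.

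**(1) Upper bound.** In (2) we may replace $Z_k$ by $\hat Z_k=(y_k-\bar y)/\sigma+\zeta$, where $\zeta=\sigma\bar y/(K+\sigma^2)$. We have $2\zeta U_k\le2\zeta^2+U_k^2/2$ and

$$2\,\mathbb E\zeta^2=\frac{2\sigma^2}{K(K+\sigma^2)}\le\frac{\sigma^2}{1+\sigma^2}.$$

The contribution of the coordinate is therefore at most

$$\mathbb E\,\frac1K\sum_k\Big[\frac{2(y_k-\bar y)U_k}\sigma-\frac{U_k^2}2\Big]=\frac1{K^2}\sum_{k,l}\mathbb E\,Q_{kl},$$

where

$$Q_{kl}=h(U_k-U_l)-\frac{U_k^2+U_l^2}4,\qquad h=\frac{y_k-y_l}\sigma .$$

The terms with $k=l$ are at most zero. For $k\ne l$, suppose by symmetry that $h>0$, and let $[\cdot]_h$ denote clipping to $[-h,h]$. For every real $U$, we have $hU-U^2/4\le h\min\{U,h\}\le h[U]_h$. Applying this to $U_k$ and to $-U_l$ gives

$$Q_{kl}\le h\big([U_k]_h-[U_l]_h\big)\le h\sum_{\varsigma\in\{+,-\}}\big([u_\varsigma(y_k)]_h-[u_\varsigma(y_l)]_h\big).$$

The last step uses that both summands are nonnegative. The resulting bound does not involve the server's choice.

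The midpoint $(y_k+y_l)/2$ is independent of $h$, and its density is at most $1/\sqrt{2\pi}$. For fixed $h$, each summand is an increment, over a length $\sigma h$, of a nondecreasing function with range in $[-h,h]$. Its Lebesgue integral over the midpoint is thus at most $2\sigma h^2$. Since $h\sim N(0,2)$,

$$\mathbb E\,Q_{kl}\le\frac{4\sigma\,\mathbb E|h|^3}{\sqrt{2\pi}}=\frac{32\sigma}{\pi\sqrt2}<8\sigma .$$

Summing over the $m$ coordinates gives $\Gamma\le8\sigma m/(n\kappa)\le48\sigma m/n$.

**(2) The iterates of pFed1BS.** In a sketched coordinate, a local step is $w\mapsto H_v(w)+\eta y_k$. The step-size condition makes $H_v$ nondecreasing, and $H_v(0)=\eta\lambda\sqrt{n/m}\,v$.

Suppose that $y_k$ has sign $\varsigma$, that $\varsigma w\ge0$, and that $v\in\{0,\varsigma\}$. Then the next iterate has sign $\varsigma$. So the first consensus bit is the majority of the signs of the $y_k$, and the clients in that majority keep their signs in all later rounds. The consensus never changes again.

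By the proof of Lemma 2, the output is then one of two 1-Lipschitz functions of $y_k$, common to all clients. The unsketched coordinates depend only on the client's own data. Part (1) therefore applies.

**(3) Lower bound.** Take $\gamma=\infty$, $\mu=\mu_0$ and $v_i=\operatorname{sign}(\bar y_i)$. For a constant $\beta\le1/2$ fixed below, choose $\lambda$ so that

$$\lambda':=2\lambda\sqrt{n/m}=\beta\omega\sigma/\rho\le\sigma .$$

The unsketched coordinates have $D_k=0$. In a sketched coordinate,

$$D_k=-\beta v\min\{1,(-vy_k)_+/\lambda'\}.$$

We have $e_k=\frac1\sigma\big(\frac{y_k}{1+\sigma^2}-\frac{K\bar y}{K+\sigma^2}\big)$ and $v\bar y\ge0$. Hence $-ve_k\ge-vy_k/(2\sigma)$ whenever $vy_k<0$. The contribution of the coordinate to (3) is therefore at least

$$\beta\Pr(vy_k\le-\sigma)-\beta^2\Pr(vy_k<0).$$

Put $\Delta=y_k-\bar y$. The variables $\bar y$ and $\Delta/\sigma$ are independent centered Gaussians, with variances in $[1,\frac32]$ and $[\frac12,1]$ respectively. So there is an absolute constant $c_0\in(0,1]$ such that

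$$\Pr(vy_k\le-\sigma)\ge\Pr\big(|\bar y|\le\sigma,\ v\Delta\le-2\sigma\big)\ge c_0\sigma .$$

Also $\Pr(vy_k<0)\le\Pr(|\bar y|\le|\Delta|)\le\sigma$. Taking $\beta=c_0/2$ gives a contribution of at least $c_0^2\sigma/4$ from each of the $m$ coordinates. ∎
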